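# ONE-PARAMETRIC SCHEMES FOR NON-DEGENERATE PROGRAMS WITH COMPLEMENTARITY CONSTRAINTS: A SHORT PROOF OF THE ORDERS OF CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Bouza, Quintana and Still estimated the distance between a mathematical program with complementarity constraints (MPCC) and seven approximations depending on a parameter $\tau>0$. The order is $O(\sqrt\tau)$ for three schemes and $O(\tau)$ for the other four. It holds locally for the feasible sets under MPCC-LICQ, and for critical points and local minimisers near a non-degenerate critical point of the MPCC. We replace their scheme-by-scheme analysis by one argument, based on two inequalities in the plane and the Inverse Function Theorem. We also prove the accompanying results on LICQ, existence and uniqueness. For the scheme of Kadrani, Dussault and Benchakroun, an example shows that the estimate does not extend to generalised critical points at which LICQ fails.

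**KEYWORDS:** complementarity constraints, smoothing, regularisation, error bound, critical point.

**MSC:** 90C30, 90C31, 90C33.

**RESUMEN**

Damos una demostración breve y común de las cotas $O(\sqrt\tau)$ y $O(\tau)$ de Bouza, Quintana y Still para siete esquemas paramétricos. Las cotas valen localmente para los conjuntos factibles bajo MPCC-LICQ, y para los puntos críticos y mínimos locales cercanos a un punto crítico no degenerado.

**PALABRAS CLAVE:** restricciones de complementariedad, suavización, regularización, cota de error, punto crítico.

## 1. INTRODUCTION

Given $f,g_j,r_i,s_i:\mathbb R^n\to\mathbb R$, where $j=1,\dots,q$, $i=1,\dots,m$ and $m\ge1$, consider the program

$$(\mathcal P):\quad \min f(x)\quad\text{s.t.}\quad x\in\mathcal M=\{x\mid g(x)\le0,\ \ r_i(x),s_i(x)\ge0,\ \ r_i(x)s_i(x)=0\ \text{ for all } i\}.$$

A one-parametric scheme keeps the objective and the constraints $g\le 0$, and modifies the conditions on each pair $(a,b)=(r_i(x),s_i(x))$. The table lists the seven schemes compared in [2] and assigns to each a scale $\varepsilon=\varepsilon(\tau)$.

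| Scheme | Constraints on each pair | $\varepsilon$ |
|---|---|---|
| $\mathcal P_\tau$ | $a,b\ge0$, and the joint equation $r(x)^Ts(x)=\tau$ | $\sqrt\tau$ |
| $\mathcal Q_\tau$, see [3] | $a,b\ge0,\quad ab=\tau$ | $\sqrt\tau$ |
| $\mathcal R^{S}_\tau$, see [11] | $a,b\ge0,\quad ab\le\tau$ | $\sqrt\tau$ |
| $\mathcal R^{LF}_\tau$, see [8] | $ab\le\tau^2,\quad (a+\tau)(b+\tau)\ge\tau^2$ | $\tau$ |
| $\mathcal R^{K}_\tau$, see [5] | $a,b\ge-\tau,\quad (a-\tau)(b-\tau)\le0$ | $\tau$ |
| $\mathcal R^{SU}_\tau$, see [13] | $a,b\ge0,\quad a+b\le\phi^{SU}(a-b)$ | $\tau$ |
| $\mathcal R^{SK}_\tau$, see [12] | $a,b\ge0,\quad \phi^{SK}(a,b)\le0$ | $\tau$ |

In the last two rows,

$$\phi^{SU}(t)=\begin{cases}|t|,&|t|\ge\tau,\\ \tau\theta(t/\tau),&|t|<\tau,\end{cases}\qquad
\phi^{SK}(a,b)=\begin{cases}(a-\tau)(b-\tau),&a+b\ge2\tau,\\ -\frac12[(a-\tau)^2+(b-\tau)^2],&a+b<2\tau.\end{cases}$$

The function $\theta\in C^2[-1,1]$ is convex, with $\theta(\pm1)=1$, $\theta'(\pm1)=\pm1$ and $\theta''(\pm1)=0$. Hence $|t|\le\theta(t)\le1$. After the shape of their feasible sets, we call the first four schemes *hyperbolic* and the last three *strip schemes*.

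The main result of Bouza, Quintana and Still [2], distributed over their Sections 3 and 4, consists of two estimates for each scheme:

- Near a point satisfying MPCC-LICQ, the feasible sets of the scheme and of $\mathcal P$ are at distance $O(\varepsilon)$.
- Near a non-degenerate critical point $\bar x$ of $\mathcal P$, the critical points and local minimisers of the scheme are at distance $O(\varepsilon)$ from $\bar x$.

For the second estimate, [2] sets up a multiplier system for each scheme and analyses it according to the possible active sets. Our proof needs no such analysis. We check that all seven schemes satisfy the relations $\min\{r_i,s_i\}=0$ and $\rho_ir_i=\sigma_is_i=0$ up to an error of order $\varepsilon$, where $\rho_i,\sigma_i$ are the coefficients of $\nabla r_i,\nabla s_i$. One application of the Inverse Function Theorem then gives all seven orders. The same inequalities yield the results on LICQ.

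Several individual schemes have been studied in more depth. Bouza and Still [3] obtained both estimates for $\mathcal Q_\tau$. Scholtes [11] and Ralph and Wright [10] studied the solutions of $\mathcal R^S_\tau$ near a minimiser. Lämmel and Shikhman trace stationary points and their indices for $\mathcal R^S_\tau$ and $\mathcal Q_\tau$ in [6], and for a disjunctive form of $\mathcal R^{SK}_\tau$ in [7]. Their uniqueness theorem for $\mathcal R^S_\tau$ also requires the non-biactive multipliers to be non-zero, which we do not assume. We know of no proof of the estimates for all seven schemes other than [2].

We borrow three ideas. The canonical coordinates and the passage from local to global bounds come from [3, 2]. Collecting the multipliers into coefficients of $\nabla r_i$ and $\nabla s_i$ is standard, see [11, 4]. Treating several methods through a common approximate stationarity condition appears in the convergence analyses [1, 9]. Our contribution is the quantitative form of that condition in Lemma 3.1 and the short proof it permits.

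Some assertions of [2] are false as printed, and we correct them. The $O(\tau)$ bound for $\mathcal R^K_\tau$ can fail at generalised critical points violating LICQ (Example 4.1). The improvement to order $\tau^2$ under strict complementarity holds for $\mathcal R^{SU}_\tau$, but not for $\mathcal R^{LF}_\tau$ or $\mathcal R^{SK}_\tau$ (Example 3.1).

Section 2 fixes the terminology. Section 3 proves the planar inequalities and the estimate for the feasible sets. Section 4 proves the estimate for the solutions (Theorem 4.1), followed by the results on existence and uniqueness.

Throughout, $\mathcal M_\tau$ is the feasible set of the scheme under discussion and $d(x,A)$ is the Euclidean distance from $x$ to $A$. Subscripts on $f$ denote partial derivatives. Constants in $O(\cdot)$ do not depend on $\tau$, on the variable point or on its multipliers. The data are $C^1$ in Section 3 and $C^2$ in Section 4.

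## 2. PRELIMINARIES

The only external results we use are the Inverse and Implicit Function Theorems and the KKT conditions at a local minimiser satisfying LICQ.

### 2.1. Nonlinear programs

Each scheme is an ordinary nonlinear program. Equality constraints count as active, and LICQ means that the gradients of the active constraints are linearly independent.

**Definition 2.1.** *A feasible point $x$ is*

- ***critical** if $\nabla f(x)$ is a linear combination of the active gradients;*
- ***stationary** if the coefficients can be chosen with the KKT signs;*
- *a **generalised critical (g.c.) point** if $\nabla f(x)$ and the active gradients are linearly dependent.*

*A critical point is **non-degenerate** if LICQ holds, the multipliers of the active inequalities are non-zero, and the restriction of $f$ to the manifold defined by the active constraints has a non-singular Hessian there.*

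Under LICQ, g.c. points and local minimisers are critical.

### 2.2. MPCC theory

For $\mathcal P$, the active functions at $\bar x\in\mathcal M$ are those among $g_j,r_i,s_i$ that vanish at $\bar x$. An index $i$ is *biactive* if $r_i(\bar x)=s_i(\bar x)=0$.

**Definition 2.2.** ***MPCC-LICQ** holds at $\bar x$ if the gradients of the active functions are linearly independent. **Strict complementarity (SC)** holds if no index is biactive. **Complementarity non-degeneracy (CND)** holds if at least one index is not biactive.*

**Definition 2.3.** *The point $\bar x\in\mathcal M$ is **critical** for $\mathcal P$ if*

$$\nabla f(\bar x)=\sum_i\big(\bar\rho_i\nabla r_i(\bar x)+\bar\sigma_i\nabla s_i(\bar x)\big)-\sum_j\bar\mu_j\nabla g_j(\bar x),$$

*with zero coefficients for the inactive functions. It is **non-degenerate** if it satisfies MPCC-LICQ and the following two conditions.*

- ***MPCC-SC:** $\bar\mu_j\ne0$ for active $g_j$, and $\bar\rho_i\bar\sigma_i\neq0$ for biactive $i$.*
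- ***MPCC-SOC:** the restriction of $f$ to the common zero set of the active functions has a non-singular Hessian at $\bar x$.*

*A critical point with $\bar\mu\ge0$ is **C-stationary** if $\bar\rho_i\bar\sigma_i\ge0$ for all biactive $i$, and **S-stationary** if $\bar\rho_i,\bar\sigma_i\ge0$ for all biactive $i$.*

The Hessian in MPCC-SOC is that of the Lagrangean on the tangent space. These three conditions are the hypotheses used in [2, Section 4].

## 3. THE FEASIBLE SETS OF THE SCHEMES

### 3.1. Two inequalities in the plane

Let $x\in\mathcal M_\tau$. By the chain rule, any linear combination $\xi$ of the active gradients of the scheme takes the form

$$\xi=\sum_i\big(\rho_i\nabla r_i(x)+\sigma_i\nabla s_i(x)\big)-\sum_j\mu_j\nabla g_j(x),\qquad \mu_jg_j(x)=0\ \text{ for all } j. \tag{3.1}$$

Here $(\rho_i,\sigma_i)$ is the corresponding combination of the *planar gradients*, that is, the gradients with respect to $(a,b)$ of the active constraints on pair $i$. The joint equation of $\mathcal P_\tau$ has planar gradient $(b,a)$.

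**Lemma 3.1.** *For each scheme, each $\tau>0$, each $x\in\mathcal M_\tau$ and each $i$,*

$$|\min\{r_i(x),s_i(x)\}|\le\varepsilon. \tag{3.2}$$

*Moreover, the coefficients just described satisfy*

$$\max\{|\rho_ir_i(x)|,\ |\sigma_is_i(x)|\}\le2\varepsilon\,(|\rho_i|+|\sigma_i|). \tag{3.3}$$

**Proof:** We drop the index $i$ and write $(a,b)$ for the pair.

*Hyperbolic schemes.* For $\mathcal P_\tau,\mathcal Q_\tau,\mathcal R^S_\tau$ we have $a,b\ge0$ and $ab\le\tau$, which gives (3.2). For $\mathcal R^{LF}_\tau$, the second constraint forces $a+\tau$ and $b+\tau$ to be non-zero and of equal sign. The first excludes both $a,b<-\tau$ and $a,b>\tau$. So (3.2) holds again.

Next, there is a number $c$ with $|c|\le\varepsilon$ such that

$$\rho\,(a-c)=\sigma\,(b-c).$$

By linearity, it suffices to check this for the active planar gradients. For the first three schemes these are among $(b,a)$, $(1,0)$ when $a=0$, and $(0,1)$ when $b=0$, so $c=0$ works. The two constraints of $\mathcal R^{LF}_\tau$ are never active together, since $ab=\tau^2$ and $a+b=-\tau$ contradict $(a+b)^2\ge4ab$. The active one, if any, has gradient $(b-c,a-c)$ with $c=0$ or $c=-\tau$.

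By symmetry let $a\le b$, so that $|a|\le\varepsilon$. Then (3.3) follows from

$$|\rho a|\le\varepsilon|\rho|,\qquad|\sigma b|=|\sigma c+\rho(a-c)|\le\varepsilon|\sigma|+2\varepsilon|\rho|.$$

*Strip schemes.* We claim:

$(*)$ *In the half-plane $b>\tau$, feasibility depends on $a$ alone and implies $|a|\le\tau$. All active planar gradients there are multiples of $(1,0)$.*

For $\mathcal R^K_\tau$ and $\mathcal R^{SK}_\tau$, the last constraint function has the sign of $a-\tau$ in this half-plane, and its gradient at $a=\tau$ is $(b-\tau,0)$. This gives $(*)$. For $\mathcal R^{SU}_\tau$, a feasible pair with $|a-b|<\tau$ would satisfy $b\le a+b\le\tau$. Hence feasibility requires $a+b\le|a-b|$, that is, $a=0$. Near $(0,b)$ the last constraint reads $2a\le0$, which gives $(*)$ as well.

The same claim holds with $a$ and $b$ exchanged. Since always $a,b\ge-\tau$, we obtain (3.2). Also, $\sigma=0$ unless $|b|\le\tau$, and $\rho=0$ unless $|a|\le\tau$. This gives (3.3). □

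### 3.2. Canonical coordinates

Fix a scheme and a point $\bar x\in\mathcal M$ satisfying MPCC-LICQ. After renumbering, the active $g_j$ are those with $j\le q_0$ and the biactive indices are $i\le p$. Exchanging $r_i$ and $s_i$ where necessary, we have $s_i(\bar x)>0$ for $i>p$. For $\mathcal R^{SU}_\tau$ this exchange replaces $\theta(t)$ by $\theta(-t)$ in that pair, which has the same properties.

For $\mathcal P_\tau,\mathcal Q_\tau,\mathcal R^S_\tau$ we also replace each pair $(r_i,s_i)$ with $i>p$ by $(r_is_i,1)$. Near $\bar x$ this preserves the products and multiplies the constraint $r_i\ge0$ by a positive function. The feasible sets and the properties defined in Section 2 are unaffected. So we may assume

$$s_i\equiv1\quad(i>p)\qquad\text{for }\mathcal P_\tau,\ \mathcal Q_\tau,\ \mathcal R^S_\tau. \tag{3.4}$$

By MPCC-LICQ, the active functions can be completed by affine functions to a local coordinate system centred at $\bar x$. This change of variables is as smooth as the data, preserves the properties of Section 2, and locally changes distances by bounded factors. Thus we take $\bar x=0$ and write $x=(y,z)$, $y=(u,v,w)$, with

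$$r_i=u_i\ \ (i\le m),\qquad s_i=v_i\ \ (i\le p),\qquad g_j=w_j\ \ (j\le q_0).$$

On the coordinate domain we may assume that $s_i\ge\kappa>0$ for $i>p$ and $g_j<0$ for $j>q_0$. Let $U$ be any open ball about $0$ whose closure lies in this domain. We take $\tau$ so small that $\varepsilon<\kappa$. Then (3.2) gives

$$|u_i|\le\varepsilon\qquad(i>p,\ x\in\mathcal M_\tau\cap U). \tag{3.5}$$

**Lemma 3.2.** *In this setting, let $\tau$ be small and $x\in\mathcal M_\tau\cap U$. Suppose that $\xi,\rho,\sigma,\mu$ satisfy (3.1) and (3.3), and put $\lambda=(\rho_1,\dots,\rho_m,\sigma_1,\dots,\sigma_p,-\mu_1,\dots,-\mu_{q_0})$. Then*

$$\xi=(\lambda,0)+O(\varepsilon\|\xi\|).$$

*If $\xi=0$, then $(\rho,\sigma,\mu)=0$.*

**Proof:** For $j>q_0$ we have $\mu_j=0$. For $i>p$, (3.3) gives $\kappa|\sigma_i|\le2\varepsilon(|\rho_i|+|\sigma_i|)$, so $\sigma_i=O(\varepsilon\|\lambda\|)$. Hence (3.1) reads $\xi=(\lambda,0)+O(\varepsilon\|\lambda\|)$. For small $\tau$ this implies $\|\lambda\|\le2\|\xi\|$, and both claims follow. □

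### 3.3. Distance estimates and LICQ

**Theorem 3.1.** *Let MPCC-LICQ hold at $\bar x\in\mathcal M$. For each of the seven schemes there are a neighbourhood $U$ of $\bar x$ and constants $\alpha,\beta>0$ such that, for all small $\tau>0$:*

*(a) For each $x\in\mathcal M_\tau\cap U$ there is $\hat x\in\mathcal M\cap U$ with $\|x-\hat x\|\le\beta\varepsilon$.*

*(b) Each $x\in\mathcal M\cap U$ satisfies $d(x,\mathcal M_\tau)\le\alpha\varepsilon$.*

*(c) For the hyperbolic schemes, LICQ holds on $\mathcal M_\tau\cap U$. For $\mathcal R^K_\tau$, it fails at exactly those points of $\mathcal M_\tau\cap U$ where some pair equals $(\tau,\tau)$.*

*If SC holds at $\bar x$, then $\varepsilon$ in (a) and (b) can be replaced by $\tau$ for $\mathcal P_\tau,\mathcal Q_\tau,\mathcal R^S_\tau$, and by $0$ for $\mathcal R^{SU}_\tau$. For $\mathcal P_\tau$, CND suffices for this replacement in (b).*

**Proof:** (a) For $i>p$, set $u_i$ to zero. For $i\le p$, set the smaller of $u_i,v_i$ to zero and replace the other by its positive part. No coordinate grows in modulus, so the new point lies in $\mathcal M\cap U$. By (3.2) and (3.5), no coordinate moves by more than $\varepsilon$.

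Under SC we have $p=0$. Then $0\le u_i\le\tau$ for the first three schemes by (3.4), and $u_i=0$ for $\mathcal R^{SU}_\tau$ by the proof of $(*)$.

(b) Substitution shows that $\mathcal M\subset\mathcal M_\tau$ for $\mathcal R^S_\tau,\mathcal R^{LF}_\tau,\mathcal R^{SU}_\tau,\mathcal R^{SK}_\tau$. For $\mathcal R^K_\tau$, add $\tau$ to $u_i$ and $v_i$ for all $i\le p$.

For $\mathcal Q_\tau$, set $u_i=\tau$ if $i>p$. If $i\le p$, add to $u_i$ and $v_i$ the number $t\in[0,\sqrt\tau]$ with $(u_i+t)(v_i+t)=\tau$. For $\mathcal P_\tau$, modify only pair $m$ in this way. If only pairs with $i>p$ are modified, the displacement is $O(\tau)$. This gives the refinements.

(c) Consider a vanishing combination of the active gradients. By Lemmas 3.1 and 3.2, $(\rho,\sigma,\mu)=0$.

For $\mathcal P_\tau$, the coefficient $\gamma$ of the joint equation satisfies $\gamma\tau=\sum_i\rho_ir_i(x)=0$. The other coefficients are then, up to sign, components of $(\rho,\sigma,\mu)$, so they vanish too.

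For $\mathcal Q_\tau,\mathcal R^S_\tau,\mathcal R^{LF}_\tau,\mathcal R^K_\tau$, it suffices that the active planar gradients of each pair be independent. More than one occurs only at $(0,0)$ for $\mathcal R^S_\tau$ and at $\pm(\tau,-\tau)$ for $\mathcal R^K_\tau$. At these points there are two, parallel to different axes. An active planar gradient vanishes only for $\mathcal R^K_\tau$ at $(\tau,\tau)$, where LICQ indeed fails. □

The global version follows by compactness.

**Theorem 3.2.** *Let MPCC-LICQ hold at every point of $\mathcal M\neq\emptyset$. Suppose that, for small $\tau$, the sets $\mathcal M_\tau$ of a scheme lie in a fixed compact set. Then the Hausdorff distance between $\mathcal M_\tau$ and $\mathcal M$ is $O(\varepsilon)$, and it is $O(\tau)$ if SC holds throughout $\mathcal M$. For a hyperbolic scheme and small $\tau$, LICQ holds on all of $\mathcal M_\tau$.*

**Proof:** By Theorem 3.1(b), the closed set $\mathcal M$ lies in the same compact set. Cover it by finitely many of the neighbourhoods $U$. By (3.2), every accumulation point of points $x_\tau\in\mathcal M_\tau$, as $\tau\to0$, belongs to $\mathcal M$. Hence these neighbourhoods also cover $\mathcal M_\tau$ for small $\tau$. Now apply Theorem 3.1 in each of them. □

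Section 3 of [2] also asserts the order $\tau^2$ under SC for $\mathcal R^{LF}_\tau$ and $\mathcal R^{SK}_\tau$. This improvement is not possible.

**Example 3.1.** *Let $n=m=1$, $r(x)=x$ and $s(x)=1$. Then $\mathcal M=\{0\}$, and MPCC-LICQ and SC hold. For $\tau<1$, the point $-\tau/(1+\tau)$ is feasible for $\mathcal R^{LF}_\tau$, and the point $\tau$ is feasible for $\mathcal R^{SK}_\tau$.*

## 4. THE SOLUTION SETS OF $\mathcal P$ AND OF THE SCHEMES

Let $\bar x=0$ be a non-degenerate critical point of $\mathcal P$. In canonical coordinates,

$$f_{u_i}(0)=\bar\rho_i,\qquad f_{v_i}(0)=\bar\sigma_i,\qquad f_{w_j}(0)=-\bar\mu_j,\qquad\nabla_zf(0)=0.$$

By MPCC-SC we can shrink $U$ so that

$$f_{u_i},\ f_{v_i}\ \ (i\le p)\quad\text{and}\quad f_{w_j}\ \ (j\le q_0)\quad\text{are bounded away from zero on }U. \tag{4.1}$$

By MPCC-SOC, $\nabla_z^2f(0)$ is non-singular. So $\Psi(x)=(y,\nabla_zf(x))$ is a local $C^1$-diffeomorphism with $\Psi(0)=0$. After shrinking $U$ again,

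$$\|x\|=O\big(\|y\|+\|\nabla_zf(x)\|\big)\qquad(x\in U). \tag{4.2}$$

### 4.1. The common estimate

**Theorem 4.1.** *Let $\bar x$ be a critical point of $\mathcal P$ satisfying MPCC-LICQ, MPCC-SC and MPCC-SOC. For each of the seven schemes there are a neighbourhood $U$ of $\bar x$ and a constant $C$ such that, for all small $\tau>0$, every critical point and every local minimiser $x\in U$ of the scheme satisfies*

$$\|x-\bar x\|\le C\varepsilon=\begin{cases}C\sqrt\tau&\text{for }\mathcal P_\tau,\ \mathcal Q_\tau,\ \mathcal R^S_\tau,\\ C\tau&\text{for }\mathcal R^{LF}_\tau,\ \mathcal R^K_\tau,\ \mathcal R^{SU}_\tau,\ \mathcal R^{SK}_\tau.\end{cases}$$

*The bound also holds for all g.c. points in $U$ of the hyperbolic schemes, and for those of $\mathcal R^K_\tau$ at which no pair equals $(\tau,\tau)$.*

**Proof:** We first show that $\xi=\nabla f(x)$ has a representation (3.1) satisfying (3.3). For critical points this is Lemma 3.1. By Theorem 3.1(c), that case covers the g.c. points in the statement and the local minimisers of the hyperbolic schemes.

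At a local minimiser of a strip scheme, $(*)$ shows that feasibility is preserved by small changes of $z$, of any $w_j<0$, and of any $u_i$ or $v_i$ exceeding $\tau$. The corresponding partial derivatives of $f$ vanish, and the remaining $u_i,v_i$ lie in $[-\tau,\tau]$. So we can take $\lambda=\nabla_yf(x)$, with all other coefficients zero.

In every case, Lemma 3.2 now gives

$$\nabla_yf(x)=\lambda+O(\varepsilon),\qquad\nabla_zf(x)=O(\varepsilon).$$

Thus $\lambda$ is bounded. By (4.1), the coefficients $\rho_i,\sigma_i$ $(i\le p)$ and $\mu_j$ $(j\le q_0)$ are also bounded away from zero. Hence $\mu_jw_j=0$ gives $w=0$, and (3.3) gives $u_i,v_i=O(\varepsilon)$ for $i\le p$. Together with (3.5), this shows $y=O(\varepsilon)$. By (4.2), $x=O(\varepsilon)$. □

This completes the proof of the two main estimates. The rest of the section concerns existence and uniqueness. We keep the neighbourhood $U$, shrinking it when necessary.

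**Theorem 4.2.** *A non-degenerate critical point $\bar x$ is the only critical point of $\mathcal P$ in $U$. If it is a local minimiser of $\mathcal P$, then each scheme has a local minimiser in $U$ for small $\tau$. In that case the sets of local minimisers in $U$ of the scheme and of $\mathcal P$ are at Hausdorff distance $O(\varepsilon)$.*

**Proof:** At a critical point or local minimiser $x\in U$ of $\mathcal P$, the derivatives of $f$ with respect to $z$ and to the non-zero components of $y$ vanish. By (4.1) and feasibility, $y=0$. By (4.2), $x=0$.

Let $0$ be a local minimiser. As there is no other in $U$, it is the unique minimiser of $f$ on $\mathcal M\cap B$ for a small closed ball $B\subset U$ about $0$. By Theorem 3.1(b), for small $\tau$ there is a minimiser $x_\tau$ of $f$ on $\mathcal M_\tau\cap B$, and $\limsup_{\tau\to0}f(x_\tau)\le f(0)$. By (3.2), all accumulation points of $x_\tau$ lie in $\mathcal M\cap B$. Therefore $x_\tau\to0$, and $x_\tau$ is eventually interior to $B$. Theorem 4.1 gives the order. □

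Below we write $X(y)=\Psi^{-1}(y,0)$ for small $y$. This is the point $(y,z)$ near $0$ at which $\nabla_zf=0$. The map $X$ is $C^1$, and $X(y)=O(\|y\|)$.

### 4.2. Problem $\mathcal P_\tau$

**Theorem 4.3.** *Let $\bar x$ be a non-degenerate critical point of $\mathcal P$, and let $\tau>0$ be small.*

*(a) If $\bar x$ is C-stationary and all indices are biactive, then $\mathcal P_\tau$ has a stationary point at distance $O(\sqrt\tau)$ from $\bar x$.*

*(b) If $\bar x$ is S-stationary and CND holds, then $\mathcal P_\tau$ has a stationary point at distance $O(\tau)$ from $\bar x$.*

**Proof:** (a) Let $J=\{i\mid\bar\rho_i<0\}$ if this set is non-empty, and let $J=\{1,\dots,m\}$ otherwise. All $\bar\rho_i,\bar\sigma_i$ with $i\in J$ have one common sign, and those with $i\notin J$ are positive. Consider the system

$$(u_i,v_i)=t\,\big(f_{v_i}(x),f_{u_i}(x)\big)\ \ (i\in J),\qquad u_i=v_i=0\ \ (i\notin J),\qquad w=0,\qquad\nabla_zf(x)=0.$$

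At $t=0$ it is $\Psi(x)=0$. So the Implicit Function Theorem gives a $C^1$ solution $x(t)=O(|t|)$.

Let $t$ be small and of the common sign. Then $u,v\ge0$, and $u^Tv=t^2\sum_{i\in J}f_{u_i}f_{v_i}\ge\delta t^2$ for a constant $\delta>0$. By continuity, $u^Tv=\tau$ for some such $t$ with $|t|\le\sqrt{\tau/\delta}$. At this point the only non-zero components of $\nabla f-t^{-1}\nabla(u^Tv)$ are $f_{u_i},f_{v_i}>0$ $(i\notin J)$ and $f_{w_j}<0$. They correspond to active bounds and have the KKT signs.

(b) By (3.4), the joint equation is $\sum_{i\le p}u_iv_i+\sum_{i>p}u_i=\tau$. Minimise $f(X(y))$ over the non-empty simplex

$$u_i=v_i=0\ \ (i\le p),\qquad w=0,\qquad u_i\ge0\ \ (i>p),\qquad\textstyle\sum_{i>p}u_i=\tau.$$

For a minimiser $y$, the point $x=X(y)=O(\tau)$ is feasible for $\mathcal P_\tau$. Since $\nabla_zf(x)=0$, the gradient of $f\circ X$ at $y$ is $\nabla_yf(x)$. So there is $\gamma$ with $f_{u_i}(x)\ge\gamma$ for all $i>p$, with equality when $u_i>0$. Moreover, $f_{u_i},f_{v_i}>0$ for $i\le p$ and $f_{w_j}<0$, by S-stationarity and (4.1). These are the KKT conditions of $\mathcal P_\tau$, with multiplier $\gamma$ for the joint equation. □

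### 4.3. Problem $\mathcal Q_\tau$

As in [3], we rescale by $\sqrt\tau$. Parametrising the hyperbolas lets us read existence, uniqueness and non-degeneracy from one Jacobian.

**Theorem 4.4.** *Let $\bar x$ be a non-degenerate critical point of $\mathcal P$, and let $U$ and then $\tau>0$ be small enough. If $\bar\rho_i\bar\sigma_i>0$ for all biactive $i$, then $\mathcal Q_\tau$ has exactly one g.c. point in $U$, and it is a non-degenerate critical point. Otherwise $\mathcal Q_\tau$ has no g.c. point in $U$.*

**Proof:** By Theorem 3.1(c), LICQ holds and g.c. points are critical. By (3.4), $w$ occurs only in the constraints $w\le0$. So at a critical point their multipliers are $-f_{w_j}\ne0$, and $w=0$. The active constraints then define the manifold

$$u_i=\varepsilon e^{t_i},\quad v_i=\varepsilon e^{-t_i}\ \ (i\le p),\qquad u_i=\varepsilon^2\ \ (i>p),\qquad w=0,$$

with parameters $(t,z)$. Let $F_\varepsilon(t,z)$ be the restriction of $f$ to it. The critical points of $\mathcal Q_\tau$ correspond to the zeros of

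$$G(t,z,\varepsilon)=\big(\varepsilon^{-1}\nabla_tF_\varepsilon,\ \nabla_zF_\varepsilon\big)=\Big(\big(e^{t_i}f_{u_i}-e^{-t_i}f_{v_i}\big)_{i\le p},\ \nabla_zf\Big).$$

The last expression is $C^1$ also across $\varepsilon=0$.

At a zero we have $e^{2t_i}=f_{v_i}/f_{u_i}$. By (4.1), this is impossible in $U$ if some $\bar\rho_i\bar\sigma_i<0$. Otherwise, define $\bar t$ by $e^{2\bar t_i}=\bar\sigma_i/\bar\rho_i$. Taking $U$ small confines all zeros arising from points of $U$ to any prescribed neighbourhood of $(\bar t,0)$. Now $G(\bar t,0,0)=0$, and

$$D_{(t,z)}G(\bar t,0,0)=\begin{pmatrix}\operatorname{diag}(2e^{\bar t_i}\bar\rho_i)&*\\0&\nabla^2_zf(0)\end{pmatrix}$$

is non-singular. For small $\varepsilon$, the Implicit Function Theorem gives exactly one zero near $(\bar t,0)$, and the corresponding point lies in $U$. At this zero $D_{(t,z)}G$ is still non-singular. Multiplying its first $p$ rows by $\varepsilon$ gives $\nabla^2F_\varepsilon$, which is therefore non-singular too. □

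### 4.4. Problems $\mathcal R^K_\tau$, $\mathcal R^{SU}_\tau$ and $\mathcal R^{SK}_\tau$

**Theorem 4.5.** *Let $\bar x$ be a non-degenerate critical point of $\mathcal P$, and let $\tau>0$ be small. Each strip scheme has a critical point in $U$, and the sets of critical points in $U$ of the scheme and of $\mathcal P$ are at Hausdorff distance $O(\tau)$. Moreover, LICQ holds at every local minimiser of $\mathcal R^K_\tau$ in $U$.*

**Proof:** For $\mathcal R^{SU}_\tau$ and $\mathcal R^{SK}_\tau$, the point $\bar x$ is feasible and its active functions remain active constraints. Hence it is critical.

For $\mathcal R^K_\tau$, take $X(y)$ with all $u_i=-\tau$, all $v_i=\tau$ and $w=0$. This point is feasible, and its active gradients span the $y$-directions. Since $\nabla_zf=0$ there, it is critical. Theorems 4.1 and 4.2 now give the Hausdorff bound.

If LICQ fails at a feasible point of $\mathcal R^K_\tau$ in $U$, then $u_i=v_i=\tau$ for some $i\le p$. The coordinate $u_i$ can then move in both directions without loss of feasibility. As $f_{u_i}\ne0$, the point is not a local minimiser. □

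The exception for $\mathcal R^K_\tau$ in Theorem 4.1 cannot be removed.

**Example 4.1.** *The origin is a non-degenerate minimiser of*

$$\min\ x_1+x_2+x_3^2\quad\text{s.t.}\quad x_1,x_2\ge0,\quad x_1x_2=0.$$

*For every $t$, the point $(\tau,\tau,t)$ is feasible for $\mathcal R^K_\tau$, and its active constraint has zero gradient. So it is a g.c. point, although its distance from the origin is at least $|t|$ for all $\tau$.*

Thus the bound of [2, Theorem 4.6] does not hold for all g.c. points. That theorem also contains a clause denying the existence of local minimisers. In view of Theorem 4.2, the clause must be read as referring to points where LICQ fails, as in the argument preceding it in [2]. In that form it is the last assertion of Theorem 4.5.

## 5. CONCLUSIONS

Under MPCC-LICQ, inequality (3.2) and explicit changes of the canonical coordinates give the local distance $O(\varepsilon)$ between the feasible sets. Near a non-degenerate critical point $\bar x$, inequality (3.3) shows that, at a critical point or local minimiser of any of the seven schemes, the functions active at $\bar x$ and the gradient $\nabla_zf$ are $O(\varepsilon)$. These quantities form a coordinate system, so the point lies within $O(\varepsilon)$ of $\bar x$.

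For critical points, this argument uses the scheme only through Lemma 3.1. Under the same assumptions on $\bar x$, it therefore applies to any other scheme for which (3.1)–(3.3) can be verified with $\varepsilon\to0$.

## REFERENCES

[1] ANDREANI, R., HAESER, G., SECCHIN, L. D., AND SILVA, P. J. S. (2019): New sequential optimality conditions for mathematical programs with complementarity constraints and algorithmic consequences. **SIAM Journal on Optimization**, 29:3201–3230.

[2] BOUZA, G., QUINTANA, E., AND STILL, G. (2023): One-parametric schemes for solving mathematical programs with complementarity constraints: Theoretical properties. Version revised March 2023.

[3] BOUZA, G. AND STILL, G. (2007): Mathematical programs with complementarity constraints: Convergence properties of a smoothing method. **Mathematics of Operations Research**, 32(2):467–483.

[4] HOHEISEL, T., KANZOW, C., AND SCHWARTZ, A. (2013): Theoretical and numerical comparison of relaxation methods for mathematical programs with complementarity constraints. **Mathematical Programming**, 137:257–288.

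[5] KADRANI, A., DUSSAULT, J.-P., AND BENCHAKROUN, A. (2009): A new regularization scheme for mathematical programs with complementarity constraints. **SIAM Journal on Optimization**, 20:78–103.

[6] LÄMMEL, S. AND SHIKHMAN, V. (2025): On stability of the Scholtes regularization for mathematical programs with complementarity constraints. arXiv:2501.07383.

[7] LÄMMEL, S. AND SHIKHMAN, V. (2026): Solving mathematical programs with complementarity constraints by disjunctive regularizations. arXiv:2605.29757.

[8] LIN, G. AND FUKUSHIMA, M. (2005): A modified relaxation scheme for mathematical programs with complementarity constraints. **Annals of Operations Research**, 133:63–84.

[9] MIGOT, T., DUSSAULT, J.-P., HADDOU, M., AND KADRANI, A. (2017): How to compute a M-stationary point of the MPCC. Preprint hal-01525402.

[10] RALPH, D. AND WRIGHT, S. (2004): Some properties of regularization and penalization schemes for MPECs. **Optimization Methods and Software**, 19(5):527–556.

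[11] SCHOLTES, S. (2001): Convergence properties of a regularization scheme for mathematical programs with complementarity constraints. **SIAM Journal on Optimization**, 11(4):918–936.

[12] SCHWARTZ, A. (2011): **Mathematical Programs with Complementarity Constraints: Theory, Methods, and Applications.** PhD thesis, University of Würzburg.

[13] STEFFENSEN, S. AND ULBRICH, M. (2010): A new relaxation scheme for mathematical programs with equilibrium constraints. **SIAM Journal on Optimization**, 20:2504–2539.
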